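# The least iterated logarithm constant for functionals of Gasser–Müller estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small the iterated logarithm constant of a Gasser–Müller plug-in estimator can be made by choosing a deterministic design for every sample size. The errors are i.i.d., are attached to the observation sites, and have a moment of order greater than 2. The functional is smooth, with a nonzero Lipschitz gradient on an interior interval, and the kernel and bandwidth make the bias negligible. For equal cell weights the least constant is $\sqrt2$ times the limiting standard deviation. For weights of order $1/n$ with excess variance at most $\exp\{-(\log n)^{\beta+o(1)}\}$, $0<\beta\le1$, the least factor is $\sqrt{1+\beta}$. The corresponding problem for midpoint cells is also solved.

**Key words:** Gasser–Müller estimator, functionals, law of the iterated logarithm, stratified designs, large sieve

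## 1. Introduction

Pointwise laws of the iterated logarithm for kernel regression estimators were obtained by Härdle [10] and Hall [9]. Integral functionals of the Gasser–Müller estimator [7] were studied in [2]. Babilua, Nadaraya and Sokhadze [3] treated general smooth functionals. They allow the design to depend on the sample size, and they state an iterated logarithm law whose constant is the standard deviation from the central limit theorem.

The central limit theorem concerns one design at a time. An iterated logarithm law also depends on which observations the successive designs share. This suggests a question: if all the designs are chosen together, as well as possible, how small can the constant be?

As in [3], the model is

$$Y(t)=a(t)+\varepsilon(t),\qquad t\in[0,1].\tag{1}$$

The error belongs to the site $t$, so a site that occurs in two designs supplies the same observation to both. A *scheme* specifies, for every $n$, deterministic numbers

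$$0=s_{0,n}\le t_{1,n}\le s_{1,n}\le\dots\le t_{n,n}\le s_{n,n}=1,\tag{2}$$

with the $t_{k,n}$ distinct. Put $D_n=\{t_{1,n},\dots,t_{n,n}\}$ and $w_{k,n}=s_{k,n}-s_{k-1,n}$. The second index is omitted when it is clear. With $W_h(u)=h^{-1}W(u/h)$, the estimator is

$$\hat a_n(t)=\sum_{k=1}^nY(t_k)\int_{s_{k-1}}^{s_k}W_{h_n}(t-u)\,du.\tag{3}$$

The relative excess variance caused by unequal weights is

$$\delta_n=n\sum_kw_k^2-1=\frac1n\sum_k(nw_k-1)^2.\tag{4}$$

We call a scheme *efficient* if $\max_kw_{k,n}=O(1/n)$ and $\delta_n\to0$. Under the conditions of Section 2, the variable $\Delta_n=\sqrt n\,(\mathfrak A(\hat a_n)-\mathfrak A(a))$ has the same limit law $N(0,r^2)$ for all efficient schemes. Define

$$\Lambda^\pm=\limsup_{n\to\infty}\frac{\pm\Delta_n}{r\sqrt{2\log\log n}},\qquad \beta=\min\Big\{1,\ \liminf_{n\to\infty}\frac{\log\log(1/\delta_n)}{\log\log n}\Big\},\tag{5}$$

where $1/0=\infty$. Under the same conditions we prove that

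$$\Lambda^\pm\ge\sqrt{1+\beta}\quad\text{a.s. for every efficient scheme,}$$

and that equality is attained for each $\beta\in[0,1]$ (Theorem 3). In particular, **the least constant for equal weights is $\sqrt2$**. For the usual midpoint cells the sharp bound is $\sqrt{1+\alpha/2}$, where $\alpha=\liminf\log(1/\delta_n)/\log\log n$ (Theorem 4). For the equispaced design the constant is infinite, so Theorem 4 of [3] needs additional hypotheses in model (1).

Factors of this form are known for prescribed index sets. Gut, Jonsson and Stadtmüller [8] obtain $\sqrt{1+b}$ for sums over windows of length $n/(\log n)^b$, and Lemmas 4 and 5 below rest on the same Borel–Cantelli count. The new point here is a lower bound valid for *every* scheme, with a matching construction.

The geometric background is a problem of Steinhaus. Nested sets with one point in each of $n$ equal cells exist only up to $n=17$ [4, 14]; see [1, 11] for recent work on nested sequences. Our designs need not be nested. The main tool is Lemma 2: a design that nearly coincides with the designs for many other sample sizes has nearly constant gaps. A related passage from many grids to arbitrary intervals is made in [1] with Farey fractions. We use the double large sieve.

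## 2. Representation theorem

Fix an integer $m\ge0$ and a compact interval $J\subset(0,1)$. Let $\|\cdot\|_m$ be the norm of the Sobolev space $W_m^2(J)$ of functions with $m$ square integrable derivatives. Working on $J$ excludes boundary bias. The following conditions are assumed throughout.

**Condition on $a$:**

- (a1) $a\in C^{2m+2}[0,1]$.

**Conditions on $\varepsilon$:**

- (ε1) The variables $\varepsilon(t)$ are i.i.d., with mean $0$ and variance $\sigma^2>0$.
- (ε2) $E|\varepsilon(t)|^p<\infty$ for some $p\in(2,3]$.

**Conditions on $W$ and $h_n$:**

- (w1) $W\in C^m(\mathbb R)$ has compact support, $\int W=1$, and $\int u^iW(u)\,du=0$ for $1\le i\le2m+1$.
- (w2) $h_n=n^{-\gamma}$, where $\frac1{4m+4}<\gamma<\frac1{4m+2}$.

**Condition on $\mathfrak A$:**

- ($\mathfrak A$1) The functional $\mathfrak A:W_m^2(J)\to\mathbb R$ is Borel measurable, and there is a Lipschitz function $g\not\equiv0$ on $J$ such that
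$$\mathfrak A(a+f)-\mathfrak A(a)=\int_Jgf+O(\|f\|_m^2)\qquad\text{as }\|f\|_m\to0.$$

We extend $g$ by zero and put $r^2=\sigma^2\int g^2$. Except in Section 4, schemes are assumed efficient. The letters $C$ and $\kappa$ denote positive constants whose values may change.

A *vector* is a finitely supported function $z$ on $[0,1]$. Its Euclidean norm is $\|z\|$, and $\langle z,\varepsilon\rangle=\sum_tz(t)\varepsilon(t)$. Define a vector supported on $D_n$ by

$$c_n(t_k)=\sqrt n\int_{s_{k-1}}^{s_k}g_n(u)\,du,\qquad g_n(u)=\int_Jg(t)W_{h_n}(t-u)\,dt.$$

Let $a_n=E\hat a_n$. Then $\sqrt n\int_Jg\,(\hat a_n-a_n)=\langle c_n,\varepsilon\rangle$. Write

$$\Delta_n=\langle c_n,\varepsilon\rangle+R_n.\tag{6}$$

Whenever $\|\hat a_n-a\|_m$ is small enough,

$$|R_n|\le C\sqrt n\,\Big(\sup_J|a_n-a|+\|a_n-a\|_m^2+\|\hat a_n-a_n\|_m^2\Big).\tag{7}$$

The function $a_n$ is the convolution of $W_{h_n}$ with a step function that differs from $a$ by $O(1/n)$. Taylor's formula and (w1) give, for large $n$,

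$$\sup_J|a_n^{(i)}-a^{(i)}|\le C\big(h_n^{2m+2-i}+n^{-1}h_n^{-i}\big),\qquad0\le i\le m.$$

By (w2), the first two terms in (7) contribute $O(n^{-\kappa})$.

For the third term put $\tau_n=(nh_n^{2m+1})^{-1/2}$, so that $\sqrt n\,\tau_n^2$ is a negative power of $n$. We have $\hat a_n-a_n=\sum_kU_k\,\varepsilon(t_k)$, where

$$U_k=\int_{s_{k-1}}^{s_k}W_{h_n}(\cdot-u)\,du,\qquad\|U_k\|_m\le Cw_kh_n^{-m-1/2}\le C\tau_n/\sqrt n.$$

Hence $E\|\hat a_n-a_n\|_m^2\le C\tau_n^2$, and Markov's inequality bounds $R_n$ in probability. For an almost sure bound we use the following result [13].

**Bernstein's inequality in Hilbert space.** If $X_k$ are independent centered random elements of a separable Hilbert space, $\|X_k\|\le\tau$ and $\sum E\|X_k\|^2\le\tau^2$, then $P\{\|\sum X_k\|>x\tau\}\le2\exp\{-x^2/(2+2x)\}$ for $x>0$.

Suppose that

$$\#(D_1\cup\dots\cup D_n)\le n^{1+o(1)}.\tag{8}$$

For $N=2^j\le n<2N$, replace $\varepsilon$ by $\bar\varepsilon=\varepsilon\mathbf 1\{|\varepsilon|\le\sqrt N\}$. The probability that this changes an error used in the block is at most $N^{1-p/2+o(1)}$, which is summable in $j$. Since $|E\bar\varepsilon|\le\sigma^2/\sqrt N$, we have $\|\sum U_kE\bar\varepsilon\|_m\le C\tau_n$. Bernstein's inequality applies to the centered sum with $\tau=C\tau_n$ and $x=\log^2n$. By the Borel–Cantelli lemma, $\|\hat a_n-a_n\|_m=O(\tau_n\log^2n)$ a.s. We have proved the following.

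**Theorem 1.** *For every efficient scheme, (6) holds with $P\{|R_n|>n^{-\kappa}\}=O(n^{-\kappa})$ for some $\kappa>0$. If (8) holds as well, then $R_n\to0$ a.s.*

## 3. Central limit theorem

By (2), (4) and the Cauchy–Schwarz inequality, every scheme satisfies

$$\sum_k|nw_k-1|\le n\sqrt{\delta_n},\qquad|nt_k-k|\le1+n\sqrt{\delta_n}.\tag{9}$$

Call $t_k\in D_n$ *light* if $w_k<1/(2n)$. By (9), there are at most $2n\sqrt{\delta_n}$ light points.

Let $d_n$ be the vector on $D_n$ with $d_n(t_k)=\sqrt n\,w_kg(t_k)$. For a nonempty finite set $X$, let $v_X=(\#X)^{-1/2}g\mathbf 1_X$.

The functions $g_n$ are uniformly bounded. On the $k$th cell, $g_n=g(t_k)+O(h_n)$, unless the cell lies within $O(h_n)$ of an endpoint of $J$. There are $O(h_n)$ such exceptional points $u$ in Lebesgue measure. Together with $\max_kw_k=O(1/n)$ and (4), this gives

$$\max_t|c_n(t)|\le C/\sqrt n,\qquad\|c_n-d_n\|^2\le Ch_n,\qquad\|d_n-v_{D_n}\|^2\le C\delta_n.\tag{10}$$

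For $X\subset X'$, a direct computation gives

$$\|v_{X'}-v_X\|^2\le2\sup g^2\cdot\big(1-\sqrt{\#X/\#X'}\big)\le C\,\#(X'\setminus X)/\#X'.\tag{11}$$

By (9), the sets $D_n$ are asymptotically uniformly distributed. Hence, for every interval $I\subset[0,1]$,

$$\sum_{t\in I}c_n(t)^2\to\int_Ig^2.\tag{12}$$

Finally, $\sum_t|c_n(t)|^p\to0$ by (10). Lyapunov's theorem and Theorem 1 yield the next statement.

**Theorem 2.** *For every efficient scheme, $\Delta_n\xrightarrow{d}N(0,r^2)$, where $r^2=\sigma^2\int g^2$.*

This standard fact fixes the normalization in (5). The square belongs inside the integral, unlike in the variance formula printed in [3].

## 4. Rigidity of designs

This section is deterministic. Its schemes are arbitrary and its constants are absolute. For a finite set $X=\{x_1<\dots<x_l\}$ and $\lambda>0$, put

$$V_\lambda(X)=\sum_{i<l}|\lambda(x_{i+1}-x_i)-1|.$$

This quantity measures how far the gaps of $X$ are from $1/\lambda$.

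**Lemma 1.** *If $X,X'\subset[0,1]$ are finite and $0<\lambda<\lambda'$, then*

$$\#(X\cap X')\le1+2(\lambda'-\lambda)+\frac{\lambda'}{\lambda'-\lambda}\big(V_\lambda(X)+V_{\lambda'}(X')\big).$$

**Proof.** Take two consecutive points of $X\cap X'$, at distance $y$. Suppose they enclose $i\ge1$ gaps of $X$ and $i'\ge1$ gaps of $X'$. Put $e=|\lambda y-i|+|\lambda'y-i'|$. The sum of $e$ over all such pairs is at most $V_\lambda(X)+V_{\lambda'}(X')$.

At most $2(\lambda'-\lambda)$ pairs have $(\lambda'-\lambda)y>1/2$. For any other pair, $(\lambda'-\lambda)y$ equals its distance to the nearest integer, and so is at most $e$. Therefore

$$1\le i\le e+\lambda y\le\frac{\lambda'}{\lambda'-\lambda}\,e.$$

Summing over these pairs proves the lemma. □

We need an inequality of Bombieri and Iwaniec [5, Lemma 2.4]. Write $\mathrm e(x)=\exp(2\pi ix)$.

**Double large sieve.** For finitely many real numbers $|x_k|\le T_1$, $|y_\nu|\le T_2$ and complex numbers $\mu_k,\omega_\nu$,

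$$\Big|\sum_{k,\nu}\mu_k\omega_\nu\mathrm e(x_ky_\nu)\Big|^2\le C(1+T_1T_2)\sum_{|x_k-x_{k'}|<1/T_2}|\mu_k\mu_{k'}|\sum_{|y_\nu-y_{\nu'}|<1/T_1}|\omega_\nu\omega_{\nu'}|.$$

**Lemma 2.** *Let $0<\eta\le1/10$, let $B,N$ be positive integers, and let $I\subset[0,1]$ be an interval. Let $A\subset[N,2N]$ be a set of at least $\eta^{-4}$ integers such that*

$$B\le|\nu-\nu'|\le\eta N\quad(\nu\ne\nu'\in A),\qquad N\sqrt{\delta_\nu}\le\eta^2B\quad(\nu\in A).$$

*Suppose that $n\in A$ and $\#((D_n\setminus D_\nu)\cap I)\le\eta N$ for all $\nu\in A$. Then*

$$V_n(D_n\cap I)\le C\eta N.$$

**Proof.** The idea is that the two ends of a short gap of $D_n$ often fall inside one cell of the $\nu$th design, and then they cannot both belong to $D_\nu$.

Note that $1\le B\le\eta N$. Write $t_k=t_{k,n}$, let $\mathcal K$ be the set of $k$ with $t_k,t_{k+1}\in I$, and put

$$u_k=1-n(t_{k+1}-t_k)<1.$$

Let $\mathcal K'$ consist of those $k\in\mathcal K$ for which $u_k>5\eta$ and $t_k$ is not light. An interval of length $y$ contains at most $2ny+2$ points that are not light, since it contains the cells of all but the first and last of them.

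*Step 1: locating the cell boundaries.* For $\nu\in A$ and $x\in[0,1]$, put $\psi_\nu(x)=\nu s_{j,\nu}-j$, where $j$ is the least index with $s_{j,\nu}\ge x$. By (9), the total variation of $\psi_\nu$ is at most $\nu\sqrt{\delta_\nu}\le2\eta^2B$.

Divide $[0,1)$ into $B$ blocks $Q=[x_Q,x_Q+1/B)$, and let $\mathcal K_Q=\{k\in\mathcal K':t_k\in Q\}$. Then $\#\mathcal K_Q\le6N/B$. Call $Q$ *good for $\nu$* if $|\psi_\nu-\psi_\nu(x_Q)|\le\eta$ on $Q$. For each $\nu$, all but at most $2\eta B$ blocks are good.

*Step 2: forbidden positions.* Suppose that $Q$ is good for $\nu$, that $k\in\mathcal K_Q$, and that $t_k,t_{k+1}\in D_\nu$. By (2), the first boundary $s_{j,\nu}\ge t_k$ does not exceed $t_{k+1}$. Hence

$$0\le\nu(s_{j,\nu}-t_k)\le(1+\eta)(1-u_k)\le1-u_k+\eta.$$

It follows that $\nu t_k-\psi_\nu(x_Q)$ belongs, modulo 1, to $[u_k-2\eta,\,1+\eta]$.

For $k\in\mathcal K'$, let $f_k$ be the continuous 1-periodic function that vanishes on $[u_k-2\eta,1+\eta]$, equals 1 on $[2\eta,u_k-3\eta]$, and is linear on the two remaining intervals. Its Fourier coefficients satisfy

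$$\hat f_k(0)=u_k-4\eta,\qquad|\hat f_k(l)|\le\frac1{\eta l^2}\quad(l\ne0).$$

The value $f_k(\nu t_k-\psi_\nu(x_Q))$ can be nonzero only if $Q$ is not good or one of $t_k,t_{k+1}$ is missing from $D_\nu$. Thus, for each $\nu\in A$,

$$\sum_Q\sum_{k\in\mathcal K_Q}f_k\big(\nu t_k-\psi_\nu(x_Q)\big)\le2\eta B\cdot\frac{6N}B+2\eta N=14\eta N.\tag{13}$$

*Step 3: averaging over $\nu$.* For $l\ne0$, put

$$\Sigma_{Q,l}=\sum_{\nu\in A}\sum_{k\in\mathcal K_Q}\hat f_k(l)\,\mathrm e\big(l\nu t_k-l\psi_\nu(x_Q)\big).$$

Apply the double large sieve with $x_k=t_k-x_Q$, $y_\nu=l\nu$, $T_1=1/B$, $T_2=2|l|N$, $\mu_k=\hat f_k(l)$ and $|\omega_\nu|=1$. Each $k$ has at most 6 partners $k'$ in the first sum on the right. Only $\nu'=\nu$ occurs in the second sum. Therefore

$$|\Sigma_{Q,l}|^2\le C\cdot\frac{|l|N}B\cdot\frac N{B\eta^2l^4}\cdot\#A,$$

and so

$$\frac1{\#A}\sum_Q\sum_{l\ne0}|\Sigma_{Q,l}|\le\frac{CN}{\eta\sqrt{\#A}}\le C\eta N.$$

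Averaging (13) over $A$ and expanding each $f_k$ in its Fourier series, we obtain $\sum_{\mathcal K'}(u_k-4\eta)\le C\eta N$. There are at most $4\eta^2B\le\eta N$ light points, and the other indices outside $\mathcal K'$ have $u_k\le5\eta$. Hence $\sum_{\mathcal K}u_k^+\le C\eta N$.

*Step 4: the long gaps.* The sum $\sum_{\mathcal K}u_k$ telescopes. By (9), its absolute value is at most $2+4\eta^2B\le C\eta N$. Therefore

$$V_n(D_n\cap I)=2\sum_{\mathcal K}u_k^+-\sum_{\mathcal K}u_k\le C\eta N.\qquad\square$$

A first consequence is that an efficient scheme cannot simply keep all its earlier points.

**Corollary.** *There is an absolute constant $\delta_*>0$ such that $\limsup\delta_n\ge\delta_*$ for every scheme with $D_1\subset D_2\subset\cdots$.*

**Proof.** Let $1/\eta\ge10$ be an integer, and suppose that $\delta_\nu\le\eta^{14}/4$ for all large $\nu$. Apply Lemma 2 with $I=[0,1]$, $N=n$, $B=\lfloor\eta^5n\rfloor$ and $A=\{n+lB:0\le l<\eta^{-4}\}$. It gives $V_n(D_n)\le C\eta n$ for all large $n$. For $n'=\lceil(1+\sqrt\eta)n\rceil$, Lemma 1 then gives $n=\#(D_n\cap D_{n'})\le C\sqrt\eta\,n$. This is false when $\eta$ is a small enough absolute constant. □

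## 5. Gaussian comparison

In the proofs of Sections 5–7 we rescale so that $\sigma=r=1$. Then $\|c_n\|\to1$ by (12). It suffices to consider $\Lambda^+$, since $\mathfrak A$ may be replaced by $-\mathfrak A$.

Let $\xi(t)$ be independent standard normal variables. For a finite family $\mathcal F$ of vectors, write $Z_{\mathcal F}(\xi)=\max_{z\in\mathcal F}\langle z,\xi\rangle$. We use three classical facts [12, Chapter 3].

- **Sudakov's inequality.** If distinct vectors of $\mathcal F$ are at distance at least $d$, then $EZ_{\mathcal F}(\xi)\ge C^{-1}d\sqrt{\log\#\mathcal F}$.
- **Concentration.** $\operatorname{Var}Z_{\mathcal F}(\xi)\le C\max_{\mathcal F}\|z\|^2$.
- **Slepian's inequality.** For unit vectors, $P\{Z_{\mathcal F}(\xi)>x\}$ does not increase when their pairwise inner products are increased.

The next lemma is the familiar Lindeberg argument for a smoothed maximum; compare [6].

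**Lemma 3.** *Let $\mathcal F$ consist of at most $N$ vectors with entries $O(N^{-1/2})$, supported in a common set of at most $N^{1+o(1)}$ sites. Then, for some $\kappa>0$ and uniformly in $x$,*

$$P\{Z_{\mathcal F}(\varepsilon)>x+1\}\le P\{Z_{\mathcal F}(\xi)>x\}+O(N^{-\kappa}).$$

*The same holds with $\varepsilon$ and $\xi$ interchanged.*

**Proof.** Put $\lambda=2\log N$ and $\tilde Z(y)=\lambda^{-1}\log\sum_{z\in\mathcal F}\exp(\lambda\langle z,y\rangle)$. Then $Z_{\mathcal F}\le\tilde Z\le Z_{\mathcal F}+1/2$. Fix a smooth nondecreasing function $\chi$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$, and let $f=\chi(\tilde Z-x)$.

The derivatives of $f$ of orders $i=2,3$ in any one coordinate are bounded by $C(\lambda/\sqrt N)^i$. The remainder after the quadratic Taylor polynomial in that coordinate, for an increment $u$, is therefore at most

$$C\min_{i=2,3}(\lambda|u|/\sqrt N)^i\le C(\lambda|u|/\sqrt N)^p.$$

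Replace the $\varepsilon(t)$ by the $\xi(t)$ one at a time. Their first two moments agree, so $|Ef(\varepsilon)-Ef(\xi)|\le N^{1-p/2+o(1)}$. Since $\mathbf 1\{Z_{\mathcal F}>x+1\}\le f\le\mathbf 1\{Z_{\mathcal F}>x\}$, both assertions follow. □

**Lemma 4.** *Let $b\ge0$ and $0<\theta<1/2$. Suppose that for every large $N$ there is a set $F_N\subset[N,2N]$ of $\lceil(\log N)^b\rceil$ integers with $\langle c_n,c_{n'}\rangle\le\theta$ for distinct $n,n'\in F_N$. Then $\Lambda^+\ge\sqrt{(1-2\theta)(1+b)}$ a.s.*

**Proof.** Fix $0<\zeta<1/2$ and put $N_j=\lceil\exp(j^{1+\zeta})\rceil$ for large $j$. The designs indexed by the earlier sets $F_{N_i}$, $i<j$, contain together at most $j^CN_{j-1}\le2j^Ce^{-j^\zeta}N_j$ sites. For $n\in F_{N_j}$, let $c_n'$ be $c_n$ with the entries at those sites set to zero.

By (10), $\sum_j\sum_{n\in F_{N_j}}\|c_n-c_n'\|^2<\infty$. Hence $\langle c_n-c_n',\varepsilon\rangle\to0$ a.s. along these indices. By Theorem 1 and the Borel–Cantelli lemma, $R_n\to0$ a.s. along them too.

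The families $\mathcal F_j=\{c_n'/\|c_n'\|:n\in F_{N_j}\}$ have disjoint supports. For large $j$, the inner products of distinct members of $\mathcal F_j$ are at most $2\theta$. Let $k=\#F_{N_j}$, and compare with the variables $\sqrt{2\theta}\,\xi_0+\sqrt{1-2\theta}\,\xi_i$, $1\le i\le k$, where the $\xi_i$ are independent standard normal. Slepian's inequality gives

$$P\{Z_{\mathcal F_j}(\xi)>\sqrt{1-2\theta}\,y\}\ge\tfrac12P\{\max_{1\le i\le k}\xi_i>y\}\ge\tfrac14\min\{1,\,kP(\xi_1>y)\}.$$

Take $y=y_j=\sqrt{2(1+b-2\zeta)\log\log N_j}$. The right side is at least $1/j$ for large $j$, because $(1+\zeta)(1-2\zeta)<1$.

By Lemma 3, the independent events $\{Z_{\mathcal F_j}(\varepsilon)>\sqrt{1-2\theta}\,y_j-1\}$ have a divergent sum of probabilities. So infinitely many of them occur a.s. Since $\|c_n'\|\to1$, the result follows from (6) on letting $\zeta\to0$. □

Taking $b=0$ and letting $\theta\to0$, we see that $\Lambda^+\ge1$ for every efficient scheme.

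**Lemma 5.** *Assume (8). Suppose that for $N=2^j\le n<2N$,*

$$c_n=\lambda_n(z_n^0+z_n^1+z_n^2),\qquad\lambda_n\to1,$$

*where the $z_n^i$ have entries $O(N^{-1/2})$ and are supported in a common set of at most $N^{1+o(1)}$ sites. Let $k_i$ be the number of distinct vectors $z_n^i$ in this block, and let $\rho_i$ be the largest value of $\|z_n^i\|^2$ there. If $b\ge0$ and*

$$\rho_0\to1,\qquad k_0\le j^{b+o(1)},\qquad\rho_i\log(jk_i)=O(1)\quad(i=1,2),$$

*then $\Lambda^+\le\sqrt{1+b}$ a.s.*

**Proof.** For $x>0$ we have $P\{\max_n\langle z_n^i,\xi\rangle>x\}\le k_i\exp(-x^2/2\rho_i)$. For $i=0$ and $x^2=2(1+b+\zeta)\log j$, with $\zeta>0$, this is at most $j^{-1-\zeta+o(1)}$. For $i=1,2$ and a large enough constant $x$, it is at most $j^{-2}$. Now apply Lemma 3, the Borel–Cantelli lemma and Theorem 1, and note that $\log j\sim\log\log n$. □

## 6. Iterated logarithm law

**Theorem 3.** *Let the conditions of Section 2 hold, and let $\beta$ be defined by (5).*

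*(i) Every efficient scheme satisfies $\Lambda^\pm\ge\sqrt{1+\beta}$ a.s.*

*(ii) For each $\beta_0\in[0,1]$ there is an efficient scheme with $\beta=\beta_0$ and $\Lambda^\pm=\sqrt{1+\beta_0}$ a.s. It does not depend on $a$, $\mathfrak A$, $W$, $h_n$ or the error distribution. For $\beta_0=1$ it has $w_{k,n}=1/n$ for all $k$ and $n$.*

**Proof of (i).** The case $\beta=0$ was settled after Lemma 4. Let $0<b<\beta$, $\zeta=(\beta-b)/4$ and $0<\theta<1/2$. Choose a finite union $G$ of disjoint closed intervals in the interior of $J$ such that $g$ has no zero on $G$ and $\int_{[0,1]\setminus G}g^2<\theta/2$.

For large $N$ put $L=\log N$ and

$$H=\lceil NL^{-b-\zeta}\rceil,\qquad\eta=L^{-b-2\zeta},\qquad M=\lceil\exp(L^{b+3\zeta})\rceil,\qquad B=\lfloor\eta N/M\rfloor.\tag{14}$$

Since $b+3\zeta<\beta\le1$, we have $M=N^{o(1)}$, and $\delta_\nu\le M^{-4}$ for all $\nu\ge N$. In particular $N\sqrt{\delta_\nu}\le\eta^2B$. Consider the sets

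$$A_i=\{N+iH+lB:0\le l<M\}\subset[N,2N],\qquad1\le i\le\lceil L^b\rceil.$$

Each has diameter at most $\eta N$. Elements of different sets differ by at least $H/2$ and at most $CNL^{-\zeta}$.

Call $\nu,\nu'\in A_i$ *neighbors* if $\#((D_\nu\triangle D_{\nu'})\cap G)\le\eta N$. Each element is its own neighbor. There are two cases.

*Case 1: for infinitely many $N$, there is an $i$ such that every element of $A_i$ has fewer than $\eta^{-4}$ neighbors.*

Greedy selection gives a set $F\subset A_i$ with $\#F\ge\eta^4M\ge\sqrt M$, no two distinct elements of which are neighbors. If $t_{k,\nu}\in G$ is not light in $D_\nu$, then

$$|c_\nu(t_{k,\nu})|=\sqrt\nu\,w_{k,\nu}\,|g(t_{k,\nu})+O(h_\nu)|\ge C^{-1}N^{-1/2}.$$

Each $D_\nu$ has at most $4N/M^2=o(\eta N)$ light points. Hence $\|c_\nu-c_{\nu'}\|^2\ge C^{-1}\eta$ for distinct $\nu,\nu'\in F$. By Sudakov's inequality,

$$E\max_{\nu\in F}\langle c_\nu,\xi\rangle\ge C^{-1}\sqrt{\eta\log M}\ge C^{-1}L^{\zeta/2}.$$

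The variance of this maximum is bounded. The vectors involve at most $2NM=N^{1+o(1)}$ sites, so Lemma 3 applies. By Theorem 1, $P\{\max_F|R_\nu|>1\}\le CMN^{-\kappa}\to0$. Consequently

$$P\Big\{\max_{\nu\in F}\Delta_\nu>L^{\zeta/4}\Big\}\to1$$

along the values of $N$ in question. Almost surely infinitely many of these events occur, and so $\Lambda^+=\infty$.

*Case 2: for every large $N$, each $A_i$ contains an element $n_i$ with at least $\eta^{-4}$ neighbors.*

Apply Lemma 2 with $A$ the set of neighbors of $n_i$. For each component $I$ of $G$ we get $V_{n_i}(D_{n_i}\cap I)\le C\eta N$. Apply Lemma 1 on each component. For $i\ne i'$ this gives

$$\#(D_{n_i}\cap D_{n_{i'}}\cap G)\le C\Big(1+NL^{-\zeta}+\frac NH\,\eta N\Big)\le CNL^{-\zeta}.\tag{15}$$

By (10), the sites in $G$ contribute $O(L^{-\zeta})$ to $\langle c_{n_i},c_{n_{i'}}\rangle$. By (12) and the Cauchy–Schwarz inequality, the other sites contribute at most $\theta/2$ for large $N$. Lemma 4 now gives $\Lambda^+\ge\sqrt{(1-2\theta)(1+b)}$ a.s.

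This last inequality holds in both cases. Let $\theta\to0$ and $b\to\beta$ along sequences. □

**Proof of (ii).** Write $\Gamma_q=\{1/q,2/q,\dots,1\}$. For the finitely many small $n$, take $t_k=s_k=k/n$. Now let $N=2^j\le n<2N$ with $j$ large. Put

$$K=j\ \text{ if }\beta_0=1,\qquad K=\lceil j^{\beta_0}+\log_2j\rceil\ \text{ if }\beta_0<1,$$

so that $\log_2j\le K\le j$ and $K=j^{\beta_0+o(1)}$. Define

$$q_i=N+\lfloor iN/K\rfloor,\qquad0\le i\le K.\tag{16}$$

Let $n'$ be the largest multiple of $N2^{-K}$ not exceeding $n$, and let $q$ be the largest $q_i$ not exceeding $n'$.

Each cell $((k-1)/n',k/n']$ contains at most one point of $\Gamma_q$ and at least two points of $\Gamma_{4N}$. In each cell that misses $\Gamma_q$, take the least point of $\Gamma_{4N}$. Together with $\Gamma_q$, these points form a set $X_{n'}$ with exactly one point in each cell.

To obtain $D_n$, add one further point of $\Gamma_{4N}$ to each of the first $n-n'$ cells, and cut each of these cells halfway between its two points.

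All weights are at most $1/n'$, so $\delta_n\le n/n'-1\le2^{-K}$. The scheme is therefore efficient and has $\beta\ge\beta_0$. If $\beta_0=1$, then $n'=n$ and all weights equal $1/n$. The block uses $O(KN)$ sites, so (8) holds.

In Lemma 5 take $\lambda_n=1$ and

$$z_n^0=v_{\Gamma_q},\qquad z_n^1=v_{X_{n'}}-v_{\Gamma_q},\qquad z_n^2=c_n-v_{X_{n'}}.$$

Note that $q$ is determined by $n'$. By (10) and (11),

$$k_0\le K,\quad\rho_0\to1;\qquad k_1\le2^K,\quad\rho_1\le C/K;\qquad k_2\le N,\quad\rho_2\le C(2^{-K}+h_N)\le C/j.$$

Hence $\Lambda^+\le\sqrt{1+\beta_0}$ a.s. Together with (i) and $\beta\ge\beta_0$, this gives $\beta=\beta_0$ and equality. □

## 7. Midpoint cells

A *midpoint scheme* has $s_k=(t_k+t_{k+1})/2$ for $1\le k<n$. For these schemes, nearly equal weights force nearly arithmetic designs directly, and the constant is larger. Put

$$\alpha=\liminf_{n\to\infty}\frac{\log(1/\delta_n)}{\log\log n}\in[0,\infty].$$

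**Theorem 4.** *Let the conditions of Section 2 hold. Every efficient midpoint scheme satisfies $\Lambda^\pm\ge\sqrt{1+\alpha/2}$ a.s. For each $\alpha_0\in[0,\infty)$ there is an efficient midpoint scheme with $\alpha=\alpha_0$ for which equality holds a.s.*

**Proof.** For the lower bound we may assume $\alpha>0$. Take $b,\zeta>0$ with $b+2\zeta<\alpha/2$, and define $H$ and $\eta$ by (14). For large $N$ we have $\sqrt{\delta_n}\le\eta$ on $[N,2N]$.

Split $D_n$ into the sets $D_n^0$ and $D_n^1$ of points with even and odd index. Since $t_{k+1}-t_{k-1}=2w_k$ for $1<k<n$, (9) gives

$$V_{n/2}(D_n^0)+V_{n/2}(D_n^1)\le2\eta N.$$

Let $n_i=N+iH$ for $1\le i\le\lceil L^b\rceil$. For $i\ne i'$, apply Lemma 1 to the four pairs formed from one half of each design. As in (15), $\#(D_{n_i}\cap D_{n_{i'}})\le CNL^{-\zeta}$. By (10), Lemma 4 applies with every $\theta\in(0,1/2)$. Since $b<\alpha/2$ is arbitrary, the lower bound follows.

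For the construction, choose the finitely many small designs arbitrarily. Let $N=2^j\le n<2N$ with $j$ large, and put $K=\lceil j^{\alpha_0/2}\log j\rceil$. Define the $q_i$ by (16), and let $q=q_i\le n<q'=q_{i+1}$. For $x\in[0,1]$ put

$$X(x)=(\Gamma_{q'}\cap(0,x])\cup(\Gamma_q\cap(x,1]).$$

The cardinality $q+\lfloor q'x\rfloor-\lfloor qx\rfloor$ of this set passes from $q$ to $q'$ by jumps of size at most one. Choose $x_n$ with $\#X(x_n)=n$, and let $D_n=X(x_n)$, with midpoint cells.

All weights are $O(1/N)$. Apart from the first point, the last point and the two points at the junction, the weights are $1/q'$ on the left part and $1/q$ on the right part. Hence $\delta_n\le C(K^{-2}+N^{-1})$. The scheme is efficient, has $\alpha\ge\alpha_0$, and satisfies (8).

Define

$$z(x)=\sqrt q\,g\cdot\Big(\frac1{q'}\mathbf 1_{\Gamma_{q'}\cap(0,x]}+\frac1q\mathbf 1_{\Gamma_q\cap(x,1]}\Big).$$

Then $\|z(x)\|\to1$ uniformly, and $\|z(x)-z(y)\|^2\le C(|x-y|+1/N)$. The vectors $z(x_n)$ and $\sqrt{q/n}\,d_n$ differ in at most four entries.

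Let $S=\lceil\log j\rceil$. Round $x_n$ down to a multiple $x_n'$ of $1/S$, and to a multiple $x_n''$ of $1/(jS)$. In Lemma 5 take $\lambda_n=\sqrt{n/q}$ and

$$z_n^0=z(x_n'),\qquad z_n^1=z(x_n'')-z(x_n'),\qquad z_n^2=\lambda_n^{-1}c_n-z(x_n'').$$

Using (10), we find

$$k_0\le K(S+1),\quad\rho_0\to1;\qquad k_1\le K(jS+1),\quad\rho_1\le C/S;\qquad k_2\le N,\quad\rho_2\le C/j.$$

Thus $\Lambda^+\le\sqrt{1+\alpha_0/2}$ a.s. The lower bound then forces $\alpha=\alpha_0$ and equality. □

## 8. Three examples

**(a) Stratified sums.** Sections 5–7 use only (6), Theorem 1 and the coefficient estimates of Section 3. They therefore also apply with $J=[0,1]$, $g=1$, $c_n=d_n$ and $R_n=0$. This gives a statement in which no kernel appears.

Assume (ε1) and (ε2). For every $n$, let $D_n$ be any deterministic $n$-point set with one point in each interval $((k-1)/n,k/n]$. Then

$$\limsup_{n\to\infty}\frac{\sum_{t\in D_n}\varepsilon(t)}{\sqrt{2n\log\log n}}\ge\sqrt2\,\sigma\quad\text{a.s.}$$

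Equality holds for the sets constructed in Theorem 3(ii) with $\beta_0=1$.

**(b) The equispaced design.** Let $t_k=(k-\frac12)/n$ and $s_k=k/n$. This is a midpoint scheme with $\delta_n=0$, so Theorem 4 gives $\Lambda^\pm=\infty$ a.s. By Theorem 3(ii), moving the points within the same cells lowers the constant to $\sqrt2$.

For $\mathfrak A(f)=\int_Jf$, the centering used in [3] gives exactly $\sqrt n\,(\mathfrak A(\hat a_n)-\mathfrak A(a_n))=\langle c_n,\varepsilon\rangle$. No remainder occurs, so the upper limit is infinite for every smooth compactly supported density $W$ and every $h_n=n^{-\gamma}$ with $0<\gamma<1$. Thus Theorem 4 of [3] fails for the equispaced design when the errors are attached to sites as in (1).

**(c) Integral functionals.** Let

$$\mathfrak A(f)=\int_J\varphi\big(t,f(t),\dots,f^{(m)}(t)\big)\,dt.$$

Suppose that $\varphi\in C^{m+2}$ vanishes for $t$ near the endpoints of $J$ and has bounded second derivatives in its last $m+1$ variables. Let $\varphi_{(i)}$ be its derivative in the variable $f^{(i)}$. Taylor's formula and integration by parts give the expansion in ($\mathfrak A$1), with the $C^1$ function

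$$g(t)=\sum_{i=0}^m(-1)^i\frac{d^i}{dt^i}\,\varphi_{(i)}\big(t,a(t),\dots,a^{(m)}(t)\big).$$

If $g\not\equiv0$ and the other conditions of Section 2 hold, then every scheme with equal weights satisfies

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{\log\log n}}\,\big(\mathfrak A(\hat a_n)-\mathfrak A(a)\big)\ \ge\ 2\sigma\Big(\int_Jg^2\Big)^{1/2}\quad\text{a.s.},$$

and a single such scheme attains equality for each of these functionals.
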